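# CRITICAL DIMENSIONS OF KERNEL MATRICES BUILT FROM COMPLEX GAUSSIAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $n\times n$ kernel matrix is formed by applying a fixed function to the normalized inner products of $n$ independent standard complex Gaussian vectors of dimension $p$. We determine how large $p$ must be for this matrix to become indistinguishable, in total variation, from a Hermitian matrix with independent entries. For every nontrivial measurable kernel that commutes with complex conjugation, deterministic or randomized, the critical dimension is one of $n^3$, $n^2$, $n^{3/2}$ and $n$, with no logarithmic factors. Four conditional moments decide which. In the first three cases we also compute the limiting total variation distance at the critical scale. The value $n^2$ is attained by geometric tournaments and cannot occur for kernels that depend only on the real part of the inner product.

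**Index Terms:** Kernel matrices, complex observations, detection of latent geometry, Hermite polynomials.

## 1. INTRODUCTION

A kernel method sees its data only through a matrix of nonlinearly transformed similarities. In high dimension these similarities are nearly independent, and the matrix begins to resemble unstructured noise. It is therefore important to know how much of the geometry of the data it retains.

This question has mostly been studied through the spectrum, with the dimension $p$ proportional to the sample size $n$. Following El Karoui [1], Cheng and Singer [2] described the limiting eigenvalue distribution for real Gaussian data by a cubic equation. Mestre, Pereira and Gregoratti [3] showed that complex data lead to a quartic equation, because a complex kernel has two linear coefficients. Several of their examples give the semicircle law, as independent entries would. The limiting spectrum, however, does not tell us whether the geometry has disappeared or remains visible to another statistic.

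The stronger question has been settled for particular real kernels. The Wishart matrix becomes indistinguishable from a Gaussian matrix at $p\asymp n^3$ [4, 5], and the limiting distance at this scale is known [6]. Dense threshold graphs have the same critical dimension [4]. Later work treats monotone connection functions [7], partially observed Wishart matrices, where four-cycles and two-edge paths can take over from triangles [8], and the hypercube, where even connection functions lead to the scale $n^{3/2}$ [9]. Mao, Wu and Xu [10] treat smooth spherical kernels and conjecture a general criterion based on triangles. Sparse threshold graphs are studied in [11, 12]. Closest to the present work are the critical-scale analyses of Mao and Wee [13], for geometric graphs and monotone kernels, and of Lin and Lu [14], for quadratic spherical kernels.

Here the problem is solved for all fixed kernels in the complex Gaussian model of [3]. No smoothness, monotonicity or integrability is required, and exactly four critical dimensions occur. Kernels that vary with $n$, such as those of sparse graphs, are outside the classification.

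The complex field creates a specific difficulty. The correlation between the imaginary parts of two inner products that share an index is the *real* part of a third, which the kernel may hide. Observations that are strongly informative about a new column can then produce a matrix that says almost nothing about it. The usual bound, which reveals the earlier observations [7], gives the wrong exponent in these cases. We instead analyze their posterior distribution, an idea used in [10, 11, 12]. The main new estimate is Lemma 2(b), which is uniform over kernels with no linear information and remains valid for $p$ a large constant multiple of $n$.

## 2. PROBLEM STATEMENT AND DEFINITIONS

Given $\mathbf x_1,\dots,\mathbf x_n\in\mathbb C^p$, consider the matrix $\mathbf K$ with zero diagonal and entries

$$K_{ij}=k(G_{ij}),\qquad G_{ij}=\frac{\mathbf x_i^H\mathbf x_j}{\sqrt p},\qquad i\ne j. \tag{1}$$

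This is the model of [3], up to a scale factor. We allow $k$ to be randomized, meaning that it may also depend on a seed drawn independently for each pair $\{i,j\}$.

Write $\zeta=(\xi+\mathrm i\eta)/\sqrt2$, with $\xi,\eta$ independent standard real Gaussians, and let $\nu$ be the law of $k(\zeta)$. Let $P_n$ be the law of $\mathbf K$. Let $Q_n$ be the law of the Hermitian matrix with zero diagonal whose entries above the diagonal are independent with law $\nu$. We study the total variation distance $\mathrm{TV}(P_n,Q_n)$ and the relative entropy $D(P_n\|Q_n)$.

### 2.1. Orthogonal polynomials and kernel types

Let $h_a$ be the orthonormal Hermite polynomials of the standard real Gaussian law, and put $h_{ab}(\zeta)=h_a(\xi)h_b(\eta)$. Define

$$f_{ab}(y)=\mathbb E[h_{ab}(\zeta)\mid k(\zeta)=y],\qquad v_{ab}=\int f_{ab}^2\,d\nu\in[0,1].$$

Their real analogues define the generative exponent of [15]. We also use the following functions of the kernel value:

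$$g=\mathbb E[\zeta\mid k(\zeta)],\qquad u=\mathbb E[|\zeta|^2-1\mid k(\zeta)],\qquad w=\mathbb E[\zeta^2\mid k(\zeta)].$$

Each kernel is assigned a type and an exponent $\kappa$.

| Type | Condition | $\kappa$ |
|---|---|---|
| I | $v_{10}>0$ | $3$ |
| II | $v_{10}=0$, $v_{01}>0$ | $2$ |
| III | $v_{10}=v_{01}=0$, $v_{20}+v_{02}>0$ | $3/2$ |
| IV | $v_{10}=v_{01}=v_{20}=v_{02}=0$ | $1$ |

## 3. MAIN RESULTS

We make three assumptions.

**(As1)** The observations are independent with law $\mathcal{CN}(0,\mathbf I_p)$.

**(As2)** The kernel is measurable, does not depend on $n$ or $p$, and satisfies $k(z^*)=k(z)^*$ for each value of the seed.

**(As3)** The variable $k(\zeta)$ is not independent of $\zeta$.

The last assumption only excludes the case $P_n=Q_n$ for all $n$ and $p$.

**Theorem 1.** *Assume (As1)–(As3). There are absolute constants $C_0,C$ for which the following hold.*

*(a) If $n\ge2$ and $p\ge C_0n^\kappa$, then*

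$$D(P_n\|Q_n)\le\begin{cases}Cn^3/p&\text{for type I,}\\ C(n^\kappa/p)^2&\text{for types II, III and IV.}\end{cases}$$

*In particular, $\mathrm{TV}(P_n,Q_n)\to0$ when $p/n^\kappa\to\infty$.*

*(b) If $p\to\infty$ and $p/n^\kappa\to0$, then $\mathrm{TV}(P_n,Q_n)\to1$. For type IV it suffices that $p\to\infty$ and $p\le c_kn$, where $c_k>0$ depends on the kernel.*

*(c) If $v_{ab}=0$ for $1\le a+b\le3$ and $\mathbb E[|\zeta|^4\mid k(\zeta)]=2$, then $D(P_n\|Q_n)\le Cn^2/p^3$ whenever $p\ge C_0n$.*

**Theorem 2.** *Assume (As1)–(As3), let $k$ be of type I, II or III, and let $n\to\infty$ with $n^\kappa/p\to\gamma\in(0,\infty)$. Then*

$$\mathrm{TV}(P_n,Q_n)\to2\Phi(\sigma/2)-1,$$

*where $\Phi$ is the standard normal distribution function and*

$$\sigma^2=\begin{cases}\dfrac{\gamma}{12}\,\big(v_{10}^3+3v_{10}v_{01}^2\big)&\text{for type I,}\\[2mm] \dfrac{\gamma^2}{32}\,v_{01}^4\,(1+4v_{20})&\text{for type II,}\\[2mm] \dfrac{\gamma^2}{6}\,\big(3(\mathbb Eu^2)^2+\tau\big)&\text{for type III.}\end{cases} \tag{2}$$

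*Here $\tau=\mathbb E\big(u_1u_2u_3+\operatorname{Re}(w_1w_2w_3)\big)^2$, with $(u_i,w_i)$ independent copies of $(u,w)$ under $\nu$.*

*Proof.* Both theorems are proved in the supplementary material below. □

The proof also identifies an asymptotically optimal test. It is a weighted count of triangles for type I, of four-cycles with at most one chord for type II, and of two-edge paths and triangles for type III.

The types refine the coefficients $\alpha=\mathbb E[\zeta k(\zeta)]$ and $\tilde\alpha=\mathbb E[\zeta^*k(\zeta)]$ of [3], whenever these exist. Type II forces $\alpha=-\tilde\alpha$, and types III and IV force $\alpha=\tilde\alpha=0$. The quartic equation of [3] thus gives a semicircle for both of the last two types. Yet type III can be detected at every fixed ratio $p/n$, whereas no test detects type IV with vanishing error once $p\ge C_0n$.

Theorem 2 and the total variation conclusions of Theorem 1(a, b) are unchanged if $\nu$ is replaced by the exact law of $K_{12}$; see Section E.

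### 3.1. The real valued case

Take $k(z)=k_0(\sqrt2\operatorname{Re}z)$ with $k_0$ real. As noted in [3], (1) is then the real Gaussian model in dimension $p'=2p$. Since $v_{01}=0$, type II cannot occur, and the critical dimension is $n^3$, $n^{3/2}$ or $n$. Formula (2) becomes

$$\sigma^2=\frac{v_{10}^3}{6}\lim\frac{n^3}{p'}\quad\text{(type I)},\qquad \sigma^2=\Big(\frac{v_{20}^2}2+\frac{v_{20}^3}3\Big)\lim\frac{n^3}{p'^2}\quad\text{(type III)}.$$

For $k_0(x)=x$ this agrees with the Wishart limit in [6].

## 4. APPLICATION TO SPECIFIC KERNEL FUNCTIONS

### 4.1. Functions of the modulus

Let $k$ be an injective real function of $|z|$, such as the kernels $e^{-\lambda|z|^2}$ and $\lambda|z|^2$ of [3] with $\lambda>0$. Then $g=w=0$ and $u=|\zeta|^2-1$. The critical dimension is $n^{3/2}$, with $\sigma^2=2\gamma^2/3$.

### 4.2. Sign functions and tournaments

The kernel $\operatorname{sign}\operatorname{Re}z+\mathrm i\operatorname{sign}\operatorname{Im}z$ has $v_{10}=v_{01}=2/\pi$. It is of type I, with $\sigma^2=8\gamma/(3\pi^3)$.

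The kernel $\mathrm i\operatorname{sign}\operatorname{Im}z$ defines a tournament, and $Q_n$ is then the uniform tournament. The critical dimension is $n^2$, with $\sigma^2=\gamma^2/(2\pi^4)$.

The tournament defined by $\mathrm i\operatorname{sign}\operatorname{Im}(z^2)$ is of type IV, because this kernel is even and independent of $(|\xi|,|\eta|)$. It is asymptotically uniform as soon as $p/n\to\infty$.

### 4.3. Powers of the phase

Let $k(z)=(z/|z|)^m$. For $m=1$ the type is I, with $\sigma^2=\pi^3\gamma/192$. For $m=2$ it is III, with $\sigma^2=\gamma^2/12$. For $m\ge3$ it is IV.

When $m\ge4$, Theorem 1(c) applies. The fourth powers of the $\binom n2$ phases of a complex Wishart matrix are therefore jointly close in total variation to independent uniform variables already for $p=\lceil C_0n\rceil$.

## 5. CONCLUSIONS

For fixed kernels and standard complex Gaussian observations, the geometry of the data disappears from the kernel matrix at one of four dimensions. Three of the transitions have an explicit Gaussian profile. For the fourth we determine the scale, but not the general behavior for $c_kn<p<C_0n$, and the test that we use is an exhaustive search.

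## SUPPLEMENTARY MATERIAL

### A. Preliminaries

In Sections A–D we assume $2\le n\le p/C_0$, with $C_0$ large. In Sections A–C the constants do not depend on the kernel. We write $\|U\|_q$ for the $L^q$ norm, and $U=O_*(\varepsilon)$ if $\|U\|_q\le C_q\varepsilon$ for every fixed $q$.

We use the formulas of Wick and Mehler, and hypercontractivity: a polynomial $U$ of degree $d$ in Gaussian variables satisfies $\|U\|_q\le(q-1)^{d/2}\|U\|_2$ for $q\ge2$ [16]. If $\mathbf X$ consists of $s\le n$ observations and $R=\mathbf X^H\mathbf X/p-\mathbf I$, the standard singular value bounds [17] give

$$\mathbb E\|R\|^q\le\Big(\frac{C(s+q)}p\Big)^{q/2}\quad(s+q\le p),\qquad \mathbb P\big(\|R\|>\tfrac14\big)\le2e^{-cp}. \tag{3}$$

For a function $\phi$ on $\mathbb C^m$ and independent copies $\zeta_j$ of $\zeta$, set

$$\mathsf T\phi(y)=\mathbb E[\phi(\zeta_1,\dots,\zeta_m)\mid k(\zeta_j)=y_j,\ j\le m].$$

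The operator $\mathsf T$ contracts every $L^q$ norm.

For $a+b\le2$, the variable $U=|f_{ab}(K_{ij})|$ is $O_*(1)$ under the true model. Indeed, given $r=\|\mathbf x_j\|/\sqrt p$, the entry $G_{ij}$ has density $\lambda_r(z)=r^{-2}e^{(1-r^{-2})|z|^2}$ with respect to the law of $\zeta$. Jensen's inequality gives $\mathbb E[e^{cU}/\lambda_r\mid r]=\int e^{c|f_{ab}|}d\nu\le2$, and

$$cU\le\log_+(e^{cU}/\lambda_r)+|G_{ij}|^2+2|\log r|.$$

The same argument applies conditionally on any $r\in[1/2,2]$.

**Lemma 1.** *Fix $q\ge2$ and $M\ge1$. Let $\mathbb P$ have density $L=1+A+B$ with respect to $\mathbb Q$, and write $\overline U=\mathbb E_{\mathbb Q}[U\mid\mathcal G]$ for a σ-field $\mathcal G$. Suppose that $\|\phi\|_{2q}\le M$ under both measures. Suppose also that, under $\mathbb Q$ and for some $0<\varepsilon\le1$,*

$$\|A\|_{8q}\le M\sqrt\varepsilon,\qquad\|B\|_1\le M\varepsilon^{8q+2}.$$

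*Then*

$$\big\|\mathbb E_{\mathbb P}[\phi\mid\mathcal G]\big\|_{L^q(\mathbb P)}\le C_{q,M}\Big(\big\|\overline{\phi(1+A)}\big\|_{L^q(\mathbb Q)}+\varepsilon\Big).$$

*Proof.* Since $|B|\le L+1+|A|$, we have $\mathbb E_{\mathbb Q}|\phi|^2|B|\le C$. Cauchy–Schwarz then gives $\mathbb E_{\mathbb Q}|\phi B|\le C\varepsilon^{4q+1}$. Let

$$\Omega=\{|\overline A|+|\overline B|\le\tfrac12,\ |\overline{\phi B}|\le\varepsilon\}.$$

By Markov's inequality, $\mathbb Q(\Omega^c)\le C\varepsilon^{4q}$. Hence

$$\mathbb P(\Omega^c)\le\|1+A\|_2\,\mathbb Q(\Omega^c)^{1/2}+\|B\|_1\le C\varepsilon^{2q}.$$

By Hölder's inequality, $\Omega^c$ contributes at most $C\varepsilon$ to the norm. On $\Omega$, use $\mathbb E_{\mathbb P}[\phi\mid\mathcal G]=\overline{\phi L}/\overline L$ and $\frac12\le\overline L\le\frac32$. □

### B. The posterior of one observation

Let $\mathbf x$ be a hidden observation and $\mathbf X=(\mathbf x_1,\dots,\mathbf x_t)$ a set of $t\le n$ known ones. Put

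$$z_j=\mathbf x_j^H\mathbf x/\sqrt p,\qquad y_j=k(z_j),\qquad\mathcal F_t=\sigma(\mathbf x_j,y_j:j\le t).$$

Let $\phi$ be a fixed polynomial of degree at most two in the real and imaginary parts of $m$ distinct $z_j$. Write $\phi^\circ=\phi(z)-\mathsf T\phi(y)$.

**Lemma 2.** *(a) If $m=1$, then $\mathbb E[\phi^\circ\mid\mathcal F_t]=O_*(\sqrt{n/p})$ for every kernel.*

*(b) If $m\le2$ and $v_{10}=v_{01}=0$, then $\|\mathbb E[\phi^\circ\mid\mathcal F_t]\|_4\le C_\phi\,p^{-1/2}$.*

*Proof of (a).* Let $\phi$ depend on $z_1$, and put $\varepsilon=\sqrt{n/p}$. Since $\phi^\circ=O_*(1)$, we may assume that $\varepsilon$ is small in terms of the moment considered. Let $\Pi$ project onto the span of $\mathbf x_2,\dots,\mathbf x_t$. Given $\mathbf X$ and $z_2,\dots,z_t$, the variable $z_1$ is $\mathcal{CN}(\mu,\varsigma)$, where

$$\mu=\frac{\mathbf x_1^H\Pi\mathbf x}{\sqrt p}=O_*(\varepsilon),\qquad \varsigma=\frac{\|(\mathbf I-\Pi)\mathbf x_1\|^2}{p}=1+O_*(\varepsilon^2+p^{-1/2}).$$

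Define $\mathbb Q$ by replacing $z_1$ with an independent copy of $\zeta$ and generating $y_1$ from it. The true law has density $L=\varsigma^{-1}\exp(|z_1|^2-|z_1-\mu|^2/\varsigma)$ with respect to $\mathbb Q$.

Let $A=(L-1)\mathbf 1\{|\mu|+|\varsigma-1|\le\sqrt\varepsilon\}$ and $B=L-1-A$. Markov's inequality gives $\|B\|_1\le C_N\varepsilon^N$ for every $N$, and Taylor's formula gives

$$A=2\operatorname{Re}(z_1^*\mu)+O_*(\varepsilon^2+p^{-1/2}). \tag{4}$$

Thus $A=O_*(\varepsilon)$. As $\mathbb E_{\mathbb Q}[\phi^\circ\mid\mathcal F_t]=0$, Lemma 1 proves (a).

*Proof of (b).* We may assume that $p$ is large. We may also assume that $k$ takes finitely many values. Indeed, quantizing the output preserves the hypothesis, and a uniform bound passes to the limit along refining quantizations by martingale convergence and Fatou's lemma.

Write $\mathbf x=r\sqrt p\,\mathbf e$ with $\|\mathbf e\|=1$. We condition on $r$ as well, which can only increase the norm to be bounded. Call $r$ *regular* if $|r-1|\le p^{-1/3}$. This fails with probability at most $2e^{-cp^{1/3}}$.

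Given $r$, the $z_j$ are independent copies of $r\zeta$. Apply Lemma 1 with the product of $m$ densities $\lambda_r$, with $B=0$ and $\varepsilon=|r-1|$. Conditionally on a regular $r$, this gives

$$\big\|\mathbb E[\phi^\circ\mid r,\text{ the }m\text{ outputs}]\big\|_4\le C|r-1|. \tag{5}$$

Let $\langle\cdot\rangle_t$ denote the posterior average over $\mathbf e$ given $(\mathcal F_t,r)$. Let $\rho=\mathbf e'^H\mathbf e$ be the overlap of two independent posterior samples.

*Step 1: the overlap is of order $p^{-1/2}$.* This is a second moment computation of the kind used in [18]. Fix a regular $r$. Let $\mathbb E_0$ refer to the model in which the $y_j$ are independent copies of $k(r\zeta)$, independent of $\mathbf X$. Let $\ell(\mathbf e)$ be the likelihood ratio against this model. Mehler's formula for the orthonormal complex Hermite polynomials $H_{ab}$ gives

$$\mathbb E_0[\ell(\mathbf e)\ell(\mathbf e')]=\Big(\sum_{a,b\ge0}\omega_{ab}\rho^a\rho^{*b}\Big)^t,\qquad \omega_{ab}=\big\|\mathbb E[H_{ab}(\zeta)\mid k(r\zeta)]\big\|_2^2\le1.$$

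By (5), $\omega_{10}=\omega_{01}\le Cp^{-2/3}$. We have $(1-|\rho|)^{-2}-2|\rho|\le(1-|\rho|^2)^{-C}$ and $p^{-2/3}|\rho|\le|\rho|^2+p^{-4/3}$. It follows that

$$\mathbb E_0[\ell(\mathbf e)\ell(\mathbf e')]\le C(1-|\rho|^2)^{-Ct}.$$

Integrating against the uniform law on the sphere, put $Z=\int\ell$ and $Z_a=\iint\ell(\mathbf e)\ell(\mathbf e')\mathbf 1\{|\rho|>a\}$, so that $Z_a\le Z^2$. Under the uniform law, $\mathbb P(|\rho|>a)=(1-a^2)^{p-1}$. For $C_0$ large, we obtain

$$\mathbb E\big[\langle\mathbf 1\{|\rho|>a\}\rangle_t\mid r\big]=\mathbb E_0\Big[\frac{Z_a}Z;\,Z>0\Big]\le(\mathbb E_0Z_a)^{1/2}\le C(1-a^2)^{p/4}.$$

Consequently, for every fixed $j$,

$$\mathbb E\big[\langle|\rho|^j(1-|\rho|)^{-4}\rangle_t\mid r\big]\le C_jp^{-j/2}. \tag{6}$$

*Step 2: removing $m$ measurements.* We use the cavity method [19]. By symmetry, let $\phi$ depend on the last $m$ indices. Let $\mathbf X'$ contain the corresponding observations, and write $\langle\cdot\rangle=\langle\cdot\rangle_{t-m}$.

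Define $\mathbb Q$ by replacing $\mathbf X'^H\mathbf e$ with an independent standard vector $\boldsymbol\zeta\in\mathbb C^m$, so that the last $m$ inputs of the kernel are $r\boldsymbol\zeta$. The posterior of $\mathbf e$ has a bounded density, because the output alphabet is finite. Given $(\mathcal F_{t-m},r,\mathbf X')$, the density of $\mathbf X'^H\mathbf e$ with respect to the standard law is therefore square integrable. It equals

$$L=\sum_{j\ge0}L_j,\qquad L_j=\sum_{|\beta|=j}H_\beta(\boldsymbol\zeta)^*\,\langle H_\beta(\mathbf X'^H\mathbf e)\rangle,$$

where $H_\beta$ runs over products of complex Hermite polynomials. Averaging over $(\boldsymbol\zeta,\mathbf X')$ only, Mehler's formula gives

$$\mathbb E|L_1|^2=2m\|\langle\mathbf e\rangle\|^2,\qquad \mathbb E|L_j|^2\le\binom{j+3}3\langle|\rho|^j\rangle.$$

Let $A=\sum_{1\le j<68}L_j$ for regular $r$ and $A=0$ otherwise, and put $B=L-1-A$. By (6), $\|B\|_1\le Cp^{-17}$. Conditionally on $(\mathcal F_{t-m},r)$, $A$ is a polynomial of bounded degree in $(\boldsymbol\zeta,\mathbf X')$, with second moment at most

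$$C\big(\|\langle\mathbf e\rangle\|^2+\langle|\rho|^2\rangle\big)\le C\langle|\rho|\rangle.$$

Set $\theta_t=(\mathbb E\|\langle\mathbf e\rangle_t\|^4)^{1/4}$. Conditional hypercontractivity, the conditional Hölder inequality and (6) yield

$$\|A\|_{32}\le Cp^{-1/4},\qquad\|\phi^\circ A\|_4\le C(\theta_{t-m}+p^{-1/2}).$$

By (5), $\|\mathbb E_{\mathbb Q}[\phi^\circ\mid\mathcal F_t,r]\|_4\le Cp^{-1/2}$. Lemma 1 with $q=4$ and $\varepsilon=p^{-1/2}$ now gives

$$\big\|\mathbb E[\phi^\circ\mid\mathcal F_t,r]\big\|_4\le C(\theta_{t-m}+p^{-1/2}). \tag{7}$$

*Step 3: closing the recursion.* By reflection symmetry, $\langle\mathbf e\rangle_t$ lies in the span of $\mathbf X$. On the event $\{\|R\|\le1/4,\ r\ge1/2\}$, we therefore have

$$\|\langle\mathbf e\rangle_t\|^2\le\frac Cp\sum_{j\le t}\big|\mathbb E[z_j\mid\mathcal F_t,r]\big|^2.$$

The hypothesis says that $\mathsf Tz_j=0$. Applying (7) to each term gives

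$$\theta_t\le C\sqrt{n/p}\,(\theta_{t-1}+p^{-1/2})+Ce^{-cp}.$$

Choose $C_0$ so that $C\sqrt{n/p}\le1/2$. Since $\theta_0=0$, induction gives $\theta_t\le Cp^{-1/2}$. Substitution in (7) proves (b). □

Below, *hiding $\mathbf x_j$* means conditioning first on the kernel matrix and on all observations except $\mathbf x_j$. The entries outside row and column $j$ then carry no further information about $\mathbf x_j$, so Lemma 2 applies.

### C. Proof of Theorem 1(a) and (c)

**Expansion of one column.** For $t<n$, let $\mathcal K_t$ be generated by the leading $t\times t$ block of $\mathbf K$. Let $\Lambda_t(y)$ be the conditional density of the next column $(K_{j,t+1})_{j\le t}$ with respect to $\nu^{\otimes t}$. Write $\mathbb E'$ for expectation when the block has its true law and $y\sim\nu^{\otimes t}$ is independent of it.

The function $\Psi(x)=|x|\log(1+|x|)$ is convex, with $\Psi(x)\le x^2$ and $\Psi(x+x')\le2\Psi(x)+2\Psi(x')$. It is comparable to $(1+x)\log(1+x)-x$ on $[-1,\infty)$. The chain rule gives

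$$D(P_n\|Q_n)\le C\sum_{t<n}\mathbb E'\Psi(\Lambda_t-1). \tag{8}$$

Given the first $t$ observations, $z=(G_{j,t+1})_{j\le t}$ has law $\mathcal{CN}(0,\mathbf I+R)$. Let $L_R$ be its density with respect to the standard law. Then $\Lambda_t=\mathbb E[\mathsf TL_R\mid\mathcal K_t]$.

For $\beta=(\beta_1,\dots,\beta_t)$ with $\beta_j\in\mathbb N^2$, let $h_\beta$ and $f_\beta$ be the products of the $h_{\beta_j}$ and $f_{\beta_j}$. Put

$$c_\beta=\mathbb E[h_\beta(z)\mid R],\qquad\hat c_\beta=\mathbb E[c_\beta\mid\mathcal K_t].$$

Write $z_j=(\xi_j+\mathrm i\eta_j)/\sqrt2$. By Wick's formula, $\sqrt{\beta!}\,c_\beta$ is a sum over pairings of these real variables, repeated according to $\beta$. A pair $\xi_j\xi_l$ or $\eta_j\eta_l$ has weight $\operatorname{Re}R_{jl}$, and a pair $\eta_j\xi_l$ has weight $\operatorname{Im}R_{jl}$, with $j=l$ allowed. Equivalently, odd degrees vanish, and the component of degree $2d$ is the Wick power $:\!(z^HRz)^d\!:/d!$.

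When $\|R\|<1$, Gaussian integration gives $\|L_R\|_2^2=\det(\mathbf I-R^2)^{-1}$. Apply this to a principal submatrix $R_S$ and compare homogeneous parts. For every $R$,

$$\sum_{|\beta|=2d,\ \operatorname{supp}\beta\subset S}c_\beta^2\le\binom{|S|+d-1}d\|R_S\|^{2d}\le2^{|S|+d}\|R_S\|^{2d}. \tag{9}$$

Decompose

$$\Lambda_t=1+A_t+B_t,\qquad A_t=\sum_{0<|\beta|\le2n}\hat c_\beta f_\beta.$$

By Jensen's inequality, $\mathbb E'\Psi(B_t)$ is at most the expected Gaussian integral of $\Psi(L_R-\sum_{|\beta|\le2n}c_\beta h_\beta)$. On $\{\|R\|\le1/4\}$, (9) bounds this integral by $2(4\|R\|^2)^{n+1}$. On the complement, it is at most

$$C\Big(\operatorname{tr}R-\log\det(\mathbf I+R)+\sum_{|\beta|\le2n}c_\beta^2\Big).$$

This variable has $L^2$ norm at most $C^n$, by (3), (9) and the factorization of a Wishart determinant into gamma variables. Hence

$$\mathbb E'\Psi(B_t)\le(Cn/p)^{n+1}+C^ne^{-cp}\le Cp^{-3}. \tag{10}$$

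**Counting coefficients.** Call $\beta$ *active* if $f_\beta\neq0$. Let $W(d,s)$ be the sum of $\mathbb E\hat c_\beta^2$ over active $\beta$ of degree $2d$ supported on exactly $s$ indices. Since $\mathsf T$ is a contraction,

$$\mathbb E'A_t^2\le\sum_{1\le d\le n}\ \sum_{1\le s\le2d}W(d,s). \tag{11}$$

By (3) and (9),

$$W(d,s)\le\binom ns(Cd/p)^d\le(C'd/p)^d(n/d)^s. \tag{12}$$

We improve this bound in three cases.

*Single-index terms of degree two.* Here $c_\beta$ is $0$ or $R_{jj}/\sqrt2$. Let $\Pi$ project onto the span of the other $t-1$ observations. The block depends on $\mathbf x_j$ only through $\Pi\mathbf x_j$, so

$$\mathbb E[pR_{jj}\mid\mathcal K_t]=\mathbb E\big[\|\Pi\mathbf x_j\|^2-(t-1)\mid\mathcal K_t\big]. \tag{13}$$

The variable inside the last expectation has second moment $t-1$. Thus

$$W(1,1)\le Cn^2/p^2. \tag{14}$$

*Type II, $s=2d$.* Every nonzero $\beta_j$ equals $(0,1)$. Fix $j$ in the support and expand according to the partner of $\eta_j$. This writes $c_\beta$ as a sum of $2d-1$ terms $\operatorname{Re}R_{jl}\,c_{\beta'}$, where $|\beta'|=2d-2$ and $c_{\beta'}$ does not involve $\mathbf x_j$. By (3) and (9), $\|c_{\beta'}\|_4\le(Cd/p)^{(d-1)/2}$.

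Hide $\mathbf x_j$. As $f_{10}=0$, Lemma 2(a) and Hölder's inequality give $\mathbb E\hat c_\beta^2\le(n/p)(Cd/p)^d$. Hence

$$W(d,2d)\le\frac np\Big(\frac{Cn^2}{dp}\Big)^d. \tag{15}$$

*Type IV, $s=d$.* Every nonzero $\beta_j$ equals $(1,1)$. Fix $j$ in the support and expand according to the partners of $\xi_j$ and $\eta_j$. There are three possibilities.

- They are paired with each other, with weight $\operatorname{Im}R_{jj}=0$.
- Both partners have the same index $l$. The two such choices add up to $\operatorname{Re}(R_{jl}^2)$.
- The partners have distinct indices $l,l'$. The weight is a product of a real linear function of $R_{jl}$ and one of $R_{jl'}$.

Thus $c_\beta$ is a sum of at most $4d^2$ terms $p^{-1}\phi\,c_{\beta'}$. Here $|\beta'|=2d-4$, the factor $c_{\beta'}$ does not involve $\mathbf x_j$, and $\phi$ is one of finitely many quadratic polynomials in at most two entries $G_{lj}$. In every case $\mathsf T\phi=0$, because $f_{10}=f_{01}=0$ and $\operatorname{Re}\zeta^2=(h_{20}-h_{02})/\sqrt2$.

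Hiding $\mathbf x_j$ and using Lemma 2(b), we get $\mathbb E\hat c_\beta^2\le p^{-1}(Cd/p)^d$. Hence

$$W(d,d)\le p^{-1}(Cn/p)^d. \tag{16}$$

**Summation.** Suppose that $p\ge C_0n^\kappa$. The sum in (11) is bounded as follows.

- For type I, (12) gives $Cn^2/p$.
- For type II, use (14), (15) and, for $d\ge2$ and $s\le2d-1$, the bound $W(d,s)\le(d/n)(Cn^2/(dp))^d$. The total is at most $Cn^3/p^2$.
- For type III, active terms have $s\le d$, so $W(d,s)\le(Cn/p)^d$. With (14), the total is at most $Cn^2/p^2$.
- For type IV, use (16) and, for $s\le d-1$, the bound $W(d,s)\le(d/n)(Cn/p)^d$, where necessarily $d\ge2$. The total is at most $Cn/p^2$.

Together with (8) and (10), this proves (a).

Under the hypothesis of (c), active terms have $s\le d/2$. Those with $(d,s)=(2,1)$ contribute nothing to $A_t$, since they add up to multiples of $\mathsf T(|z_j|^4-4|z_j|^2+2)=0$. All others have $d\ge3$ and $s\le d-2$, so by (12) their total is at most $Cn/p^3$. This proves (c). □

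### D. Proof of Theorem 2

Constants may now depend on $\gamma$. We first approximate $A_t$ by an explicit statistic $S_t$. Write $f=f_{01}$. For types I, II and III, respectively, define

$$S_t=\frac2{\sqrt p}\sum_{j<l}\operatorname{Re}\big[g(y_j)^*g(K_{jl})g(y_l)\big],$$

$$S_t=\frac1{2p}\sum_{j<l}\sum_{i\ne j,l}f(y_j)f(y_l)f(K_{ij})f(K_{il})\big[1+\sqrt2f_{20}(K_{jl})+\sqrt2f_{20}(y_i)\big],$$

$$S_t=\frac1p\sum_{j\ne l}u(y_j)u(K_{jl})+\frac1p\sum_{j<l}\Big[(1+u(K_{jl}))u(y_j)u(y_l)+\operatorname{Re}\big(w(y_j)^*w(K_{jl})w(y_l)\big)\Big],$$

with all indices at most $t$. In each case $S_t=\sum b_\beta f_\beta$, a sum over active $\beta$ of degree at most four. We claim that, uniformly in $t$,

$$\mathbb E'(A_t-S_t)^2\le\sum_{\beta\text{ active},\ 0<|\beta|\le 2n}\mathbb E(\hat c_\beta-b_\beta)^2=o(1/n). \tag{17}$$

**Type I.** By (12), the terms other than $(d,s)=(1,2)$ total $O(n^{-2})$. For the remaining terms, Lemma 2(a) gives $\mathbb E[G_{jl}\mid\mathcal K_t]=g(K_{jl})+O_*(1/n)$. This proves (17).

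**Type III.** By (12), only $(d,s)=(1,1)$ and $(2,2)$ matter. Let $\mathbf X$ contain the observations other than $\mathbf x_j$. In (13),

$$\|\Pi\mathbf x_j\|^2-\sum_{l\ne j}|G_{lj}|^2=\mathbf x_j^H(\Pi-\mathbf X\mathbf X^H/p)\mathbf x_j.$$

The nonzero eigenvalues of the middle matrix are those of $\mathbf I-\mathbf X^H\mathbf X/p$, so this variable has second moment at most $2n^2/p$. Applying Lemma 2(b) to each $|G_{lj}|^2$ gives

$$\Big\|\mathbb E[R_{jj}\mid\mathcal K_t]-\frac1p\sum_{l\ne j}u(K_{jl})\Big\|_2\le Cnp^{-3/2}.$$

The component of $L_R$ of degree two in each of $z_j$ and $z_l$ is

$$(R_{jj}R_{ll}+|R_{jl}|^2)(|z_j|^2-1)(|z_l|^2-1)+\operatorname{Re}(z_j^{*2}R_{jl}^2z_l^2).$$

The argument for (13) gives $\|\mathbb E[R_{jj}R_{ll}\mid\mathcal K_t]\|_2\le C\sqrt n\,p^{-3/2}$. With the same error, Lemma 2(a) replaces $|R_{jl}|^2$ by $(1+u(K_{jl}))/p$ and $R_{jl}^2$ by $w(K_{jl})/p$. The squared errors total $O(n^3/p^3)=o(1/n)$, which proves (17).

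**Type II.** Write $\xi_{jl}=\sqrt2\operatorname{Re}G_{jl}$ and

$$\psi_{jl}=\frac{1+\sqrt2f_{20}(K_{jl})}{\sqrt{2p}}\sum_{i\ne j,l}f(K_{ij})f(K_{il}).$$

Let $\mathbf X=(\mathbf x_3,\dots,\mathbf x_t)$ and $\mathcal G=\sigma(\mathcal K_t,\mathbf X)$. We show that

$$\psi_{12}=O_*(n^{-1/2}),\qquad \mathbb E[\xi_{12}\mid\mathcal G]=\psi_{12}+O_*(1/n). \tag{18}$$

Use the measure $\mathbb Q$ from the proof of Lemma 2(a), in which $G_{12}$ is replaced by an independent $\zeta$. Let $\mathcal G'$ be $\mathcal G$ with $K_{12}$ omitted, and put $z^j=\mathbf X^H\mathbf x_j/\sqrt p$ for $j=1,2$. If $\Pi$ projects onto the span of $\mathbf X$, then $\Pi-\mathbf X\mathbf X^H/p$ has Frobenius norm $O_*(n/\sqrt p)$. Therefore

$$\mu=\mathbf x_1^H\Pi\mathbf x_2/\sqrt p=(z^1)^Hz^2/\sqrt p+O_*(1/n).$$

Given $\mathcal G'$, the vectors $z^1$ and $z^2$ are independent. By Lemma 2(a), their conditional means are $\hat z^j=g^j+\delta^j$, where $g_i^j=\mathrm if(K_{ij})/\sqrt2$ and $\|\delta^j\|=O_*(1)$.

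The vector $\mathbf x_2$ is independent of $(\mathbf X,\delta^1)$, so $(\delta^1)^Hz^2=O_*(1)$. By Jensen's inequality, $(\delta^1)^H\hat z^2=O_*(1)$, and the same holds with the indices exchanged. Hence

$$\overline\mu=\mathbb E[\mu\mid\mathcal G']=\frac1{2\sqrt p}\sum_{i\ge3}f(K_{i1})f(K_{i2})+O_*(1/n).$$

Since $\mu=O_*(n^{-1/2})$, the first part of (18) follows, under both measures. The main term of $\overline\mu$ is real, and $\mathsf T\xi^2=1+\sqrt2f_{20}$. Thus (4) gives

$$\overline{\xi_{12}}=0,\qquad\overline{\xi_{12}A}=\psi_{12}+O_*(1/n),\qquad\psi_{12}\overline A=O_*(1/n).$$

Lemma 1, applied to $\xi_{12}-\psi_{12}$ with $\varepsilon=1/n$, completes the proof of (18).

By (12), (14) and (15), $n\sum_sW(d,s)\le(C/d)^d$. It therefore suffices to prove (17) for each fixed $d$.

- The terms with $s\le2d-2$ or $(d,s)=(1,1)$ total $O(n^{-2})$.
- For $(d,s)=(1,2)$, (18) gives $\hat c_\beta=\psi_{jl}/\sqrt{2p}+O_*(n^{-2})$, as required.
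- For $s=2d\ge4$, each pairing is, after relabeling, $(2p)^{-d/2}\xi_{12}F$ with $F=\xi_{34}\xi_{56}\cdots$. Hiding $\mathbf x_3$ gives $\mathbb E[F\mid\mathcal K_t]=O_*(n^{-1/2})$. By (18), $\mathbb E[\xi_{12}F\mid\mathcal K_t]=\psi_{12}\mathbb E[F\mid\mathcal K_t]+O_*(1/n)=O_*(1/n)$. These terms total $O(n^{-2})$.
- For $s=2d-1\ge3$, one index $i$ has degree two and the others have $\beta_j=(0,1)$. If some $\eta_j$ with $j\ne i$ is paired with another $\eta$, hiding $\mathbf x_j$ gains a factor $n^{-1/2}$, and such pairings total $O(n^{-2})$. The only exception has $d=2$ and $\beta_i=(2,0)$, and contributes $\sqrt2\operatorname{Im}R_{ij}\operatorname{Im}R_{il}$. Hiding $\mathbf x_j$ and then $\mathbf x_l$ replaces it by $f(K_{ij})f(K_{il})/(\sqrt2p)$, with error $O_*(n^{-1/2}/p)$.

This proves (17) for type II.

**Moments of $S_t$.** A coefficient $b_\beta$ with support of size $s$ satisfies $\|b_\beta\|_4^2\le Cn^{-s-1}$ under both $P_n$ and $Q_n$. This needs comment only for the two coefficients that contain sums. Under $Q_n$ their summands are independent and centered. Under $P_n$, use (18) for $\psi_{jl}$. For $\sum_lu(K_{jl})$, the summands are independent given $\mathbf x_j$, with mean $O_*(p^{-1/2})$. Hypercontractivity now gives

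$$\mathbb E'S_t^4+\mathbb E_{Q_n}S_t^4\le Cn^{-2}. \tag{19}$$

Let $V_t=\int S_t^2\,d\nu^{\otimes t}$. By (As2), $f_{ab}(y^*)=(-1)^bf_{ab}(y)$, so $f_{ab}$ and $f_{a'b'}$ are orthogonal when $b+b'$ is odd. Independence then gives, for the three types,

$$\mathbb E_{Q_n}V_t=\binom t2\frac{v_{10}^3+3v_{10}v_{01}^2}{2p},\qquad \binom t2(t-2)\frac{v_{01}^4(1+4v_{20})}{4p^2},\qquad \binom t2\frac{3(\mathbb Eu^2)^2+\tau}{p^2}.$$

In each case the sum over $t<n$ tends to the value $\sigma^2$ in (2).

Different supports are orthogonal under $\nu^{\otimes t}$. Thus $V_t$ is a sum over supports, with $O(n^s)$ terms of $L^2$ norm $O(n^{-s-1})$ for each size $s$. Under $Q_n$, two terms with disjoint supports become independent after deleting the boundedly many summands that use an entry joining the supports. This changes each term by $O(n^{-s-3/2})$. Overlapping pairs form a fraction $O(1/n)$ of all pairs. Hence $\operatorname{Var}V_t=o(n^{-2})$ uniformly, and $\sum_tV_t\to\sigma^2$ in $Q_n$-probability.

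Under $Q_n$, the $S_t$ are martingale differences with conditional variances $V_t$, and (19) is Lyapunov's condition. The martingale central limit theorem [20] and (19) give

$$\sum_tS_t\Rightarrow N(0,\sigma^2),\qquad\sum_tS_t^2\to\sigma^2,\qquad\max_t|S_t|\to0, \tag{20}$$

the last two in probability.

**The likelihood ratio.** Let $\tilde P_n$ be the law whose columns have conditional densities

$$\tilde\Lambda_t=\frac{(1+S_t/2)^2}{1+V_t/4},$$

and put $a_t=\int(\Lambda_t\tilde\Lambda_t)^{1/2}d\nu^{\otimes t}$. Whenever $1+a+b\ge0$,

$$\big|\sqrt{1+a+b}-1-a/2\big|^2\le C\big(a^4+\Psi(b)\big).$$

Taking $a=S_t$ and using (10), (17) and (19), we obtain $\sum_t\mathbb E_{P_n}(1-a_t)\to0$.

A standard stopping argument for Hellinger processes [20] now shows that $\mathrm{TV}(P_n,\tilde P_n)\to0$. Fix $\delta\in(0,1)$. Let $P^\circ$ use $\tilde\Lambda_t$ as long as $\sum_{j\le t}(1-a_j)\le\delta$, and $\Lambda_t$ afterwards. Its conditional affinities $a_t^\circ$ with $P_n$ have product at least $1-\delta$. Successive conditioning gives

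$$\mathbb E_{P_n}\Big[(dP^\circ/dP_n)^{1/2}\Big/\prod_ta_t^\circ\Big]=1.$$

The affinity of $P^\circ$ and $P_n$ is therefore at least $1-\delta$, so $\mathrm{TV}(P_n,P^\circ)\le\sqrt{2\delta}$. The laws $P^\circ$ and $\tilde P_n$ agree unless the switch occurs, an event of $P^\circ$-probability at most $\sqrt{2\delta}+o(1)$. Let $\delta\to0$.

Finally, (20) and Taylor's formula give, under $Q_n$,

$$\log\frac{d\tilde P_n}{dQ_n}=\sum_tS_t-\frac14\sum_tS_t^2-\frac14\sum_tV_t+o_{Q_n}(1)\ \Rightarrow\ N(-\sigma^2/2,\sigma^2).$$

Hence $\mathrm{TV}(\tilde P_n,Q_n)=\mathbb E_{Q_n}(1-d\tilde P_n/dQ_n)_+\to2\Phi(\sigma/2)-1$. □

### E. Proof of Theorem 1(b)

**Types I–III.** First note that $\sigma>0$. This is clear for types I and II, and for type III when $u\ne0$. If $u=0$, then $\operatorname{Re}w=(f_{20}-f_{02})/\sqrt2\neq0$. As $\operatorname{Re}w$ and $\operatorname{Im}w$ are orthogonal, $\tau\ge(\mathbb E(\operatorname{Re}w)^2)^3>0$.

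Fix $\gamma$ and keep only the first $n'=\lfloor(\gamma p)^{1/\kappa}\rfloor$ observations. Eventually $n'\le n$, so Theorem 2 gives $\liminf\mathrm{TV}(P_n,Q_n)\ge2\Phi(\sigma/2)-1$. Let $\gamma\to\infty$.

**Type IV.** By (As3), there are a Borel set $E$ and a bounded real Lipschitz function $\varphi$ such that

$$\mathbb E\big[(\mathbf 1_E(k(\zeta))-\nu(E))\,\varphi(\zeta)\big]=3\delta>0.$$

For a $p\times n$ matrix $\mathbf W$ with columns $\mathbf w_i$, define

$$F(\mathbf W)=\binom n2^{-1}\sum_{i<j}\big(\mathbf 1_E(K_{ij})-\nu(E)\big)\,\varphi\big(\mathbf w_i^H\mathbf w_j/\sqrt p\big).$$

Let $\mathbf X$ be the full data matrix, and suppose that $p\le n$ and $p\to\infty$. The law of $G_{12}$ converges to that of $\zeta$ in total variation, and terms with disjoint indices are independent. Thus $F(\mathbf X)\to3\delta$ in probability. Also $\|\mathbf X\|\le3\sqrt n$ with probability tending to one.

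The ball $\{\|\mathbf W\|\le3\sqrt n\}$ has an $\varepsilon\sqrt n$-net $\mathcal N$ in operator norm with at most $(9/\varepsilon)^{2np}$ elements. A difference of two Gram matrices has rank at most $2p$. For points of the ball at distance at most $\varepsilon\sqrt n$, it follows that

$$|F(\mathbf W)-F(\mathbf W')|\le\frac{C}{n\sqrt p}\,\|\mathbf W^H\mathbf W-\mathbf W'^H\mathbf W'\|_F\le C\varepsilon.$$

Choose $\varepsilon$ with $C\varepsilon\le\delta$. Then $P_n(\max_{\mathcal N}F>\delta)\to1$. Hoeffding's inequality gives

$$Q_n\big(\max_{\mathcal N}F>\delta\big)\le(9/\varepsilon)^{2np}e^{-cn^2},$$

which tends to zero when $p\le c_kn$. □

**The exact marginal.** Let $\nu_p$ be the law of $K_{12}$. Apply Section C with $n=2$. The σ-field $\mathcal K_1$ is trivial, so the coefficients $\hat c_\beta$ of degree two vanish and $D(\nu_p\|\nu)\le Cp^{-2}$. The two independent-entry models thus differ by at most $Cn/p$ in total variation. This tends to zero in Theorem 2, when $p/n^\kappa\to\infty$, and for the submatrices used above. The test for type IV works equally well against $\nu_p$, because $\nu_p(E)\to\nu(E)$.
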